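# Argumentative Ensembling Has No Jury Theorem: A Fair-Coin Limit for Recourse under Model Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equally accurate classifiers often disagree on individual inputs, a situation known as model multiplicity (MM). Argumentative ensembling settles such disagreements by returning a largest group of models that share a prediction and accept one another's counterfactual explanations (CEs). It can overrule the majority, but published experiments show little loss of accuracy. We ask what the method converges to as models are added. We consider $m$ independent models from a broad class that includes ReLU networks, with nearest-neighbour CEs taken from $N$ random points in $\mathbb R^d$, $d\ge2$, under an $L_p$ cost with $1<p<\infty$. We prove that if $N\to\infty$ and $m\gg N^{1/d}$, the prediction at a contested input converges to a *fair coin*, however large the majority, provided that the borderline models share a direction of improvement. This holds for all four argumentation semantics of the method, and the returned recourse is valid for a vanishing fraction of the models. If $m\ll N^{1/d}$, the method keeps only a bounded number of models, at most two for Euclidean cost and $d\ge4$. Consequently, models that are all 99% accurate can form an ensemble whose accuracy tends to 50%. We also analyse two variants of nearest-neighbour CEs, for which the jury theorem fails in different ways.

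## 1. Introduction

Retraining a classifier with a new seed usually gives a model that is as accurate as the old one but decides some cases differently. This is model multiplicity (MM) [3, 4]. Consider a loan applicant with an income of 30 (in thousands), and a bank whose models $M_1,\dots,M_5$ grant the loan when income exceeds 28, 29, 32, 36 and 40, respectively. *Naive ensembling*, i.e., majority voting, rejects the application by three votes to two.

A decision should come with recourse, usually given by a *counterfactual explanation* (CE): a nearby input that is decided the other way. Jiang, Rago, Leofante and Toni [1, 2] proposed choosing the decision and the recourse together. Their *argumentative ensembling* returns a largest group of models that agree on the prediction and accept one another's CEs. In their experiments, each model's CE is a nearest neighbour with the opposite prediction. Suppose that the bank's past applicants had incomes 27, 34, 38 and 42. Then $M_1$ and $M_2$ both offer 27, while $M_3,M_4,M_5$ offer 34, 38 and 42. No two rejecting models accept each other's CEs, so the loan is granted.

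Such reversals are known to be possible [1, Example 3]. To our knowledge, nobody has asked whether they die out as models are added. The usual case for ensembling is Condorcet's jury theorem: if independent models are right more often than not, a large majority vote is almost certainly right. *Does argumentative ensembling have a jury theorem?*

We show that it does not, and that in the limit it ignores the vote altogether. Models whose decision boundary is far from the input spread their CEs over many data points, whereas models whose boundary passes close to the input share just a few. The largest group therefore consists of the least confident models. Which side they take depends on the accidental positions of the input's nearest neighbours.

Sections 2 and 3 give related work and preliminaries. Our contributions are as follows.

- We formalise the question and show that, with nearest-neighbour CEs, argumentative ensembling is a plurality vote over (prediction, CE) pairs (Section 4).
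- We determine the limit law of the weights in this vote (Section 5.1).
- We prove the fair-coin theorem, with its threshold at $N^{1/d}$ models (Section 5.2), and derive its consequences for accuracy and for other ensembling methods (Section 5.3).
- We show that requiring correctly classified neighbours only biases the coin, and that under $L_1$ cost an arbitrarily small minority can win with probability tending to one (Section 5.4).

Section 6 discusses limitations and future work.

## 2. Related Work

**Model Multiplicity.** The statistical behaviour of voting and averaging over independently trained models is studied in [5, 6]. Plurality voting has a jury theorem when the correct option is the single most likely one [7]. It can fail when the correct votes are split among several options, a classical effect recently analysed for language models by Vaidya et al. [8]. In those results the probabilities of the options are given. Here they arise from the geometry of CEs, and the main task is to determine them.

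**Counterfactual Explanations and MM.** Pawelczyk et al. [9] study how CEs transfer between competing models. Methods for computing CEs that remain valid across models are given in [10–13]. In that work the CEs do not determine the prediction. We use the plain nearest-neighbour CE of [14]. The experiments of [1] cite NICE [15], which in its original form also requires the neighbour to be correctly classified and uses an $L_1$-type distance. Section 5.4 examines these two choices separately.

**Computational Argumentation.** Argumentative ensembling builds on the frameworks of Dung [16] and of Cayrol and Lagasquie-Schiex [17]. It agrees with majority voting when there are no preferences and all models with the same prediction accept one another's CEs [1, Theorem 7]. Beyond this case, the evidence we know of on its accuracy is experimental [1, 2, 18].

**Stochastic Geometry.** We borrow two standard ideas. One is the local approximation of a sample by a Poisson process [19]. The other is the use of thin caps near a curved boundary, familiar from random polytopes [20, 21].

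## 3. Preliminaries

A *model* is a map $M:\mathbb R^d\to\{0,1\}$. For a fixed input $x$, a point $c$ is *valid* for $M$ if $M(c)\ne M(x)$. We write $\|\cdot\|$ for the norm that measures cost and $|\cdot|$ for the Euclidean norm. Given a *reference set* $Z$ of $N$ points, list it as $z_1,\dots,z_N$ by increasing $\|z-x\|$, breaking ties in a fixed way, and put $z_0=x$. The *nearest-neighbour CE* of $M$ is the first point on this list that is valid for $M$.

We recall the construction of [1, Definitions 12 and 13]. Let $M_1,\dots,M_m$ have CEs $c_1,\dots,c_m$, and let $\succeq$ be a total preference over the models, with ties allowed. There are $2m$ *arguments*, $M_i$ and $c_i$, distinguished by index even when two CEs are the same point. The arguments $M_i$ and $c_i$ support each other and form *pair $i$*. We write $\bar u$ for the partner of an argument $u$. The *direct attacks* are:

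- $M_i\to M_j$, if $M_i(x)\ne M_j(x)$ and $M_i\succeq M_j$;
- $M_i\to c_j$, if $c_j$ is invalid for $M_i$ and $M_i\succeq M_j$;
- $c_i\to M_j$, if $c_i$ is invalid for $M_j$ and $M_i\succeq M_j$.

Including supported and indirect attacks, $u$ *attacks* $u'$ if $u\to u'$, $\bar u\to u'$ or $u\to\bar u'$.

A set of arguments is *conflict-free* if it attacks none of its members, and *safe* if it also attacks none of their partners. It *defends itself* if it attacks every attacker of its members. A set that defends itself is *d-admissible* if it is conflict-free, *s-admissible* if it is safe, and *c-admissible* if it is conflict-free and closed under partners. The inclusion-maximal sets of each kind are the *d-*, *s-* and *c-preferred* extensions. A conflict-free set that attacks every outside argument is a *stable* extension.

For each of these four semantics, *argumentative ensembling* returns a uniformly random extension of maximum cardinality. Its prediction is that of the returned models.

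We also use three properties of ensembling methods from [1]. *Model agreement* says that the returned models agree at $x$. *Counterfactual validity* says that each returned CE is valid for each returned model. *Counterfactual coherence* says that $M_i$ is returned exactly when $c_i$ is.

Unless stated otherwise, limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. We write $\Rightarrow$ for convergence in distribution, and $V=O_P(\delta)$ if $V/\delta$ is bounded in probability. We use Skorokhod's theorem: in a separable metric space, convergence in distribution can be realised as almost sure convergence [22, Theorem 6.7].

## 4. The Jury Problem for Recourse

### 4.1. Problem Statement and Assumptions

Let the models be independent draws from a fixed population, and let $q(x)=\mathbb P(M(x)=1)$.

**Definition 1.** Suppose $q(x)\ne1/2$. An ensembling method has the *jury property* at $x$ if its prediction converges in probability to $\mathbf 1[q(x)>1/2]$ as $m\to\infty$.

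Naive ensembling has this property by the law of large numbers. We study argumentative ensembling under the following assumptions.

**(A1)** The dimension is $d\ge2$ and the cost is the $L_p$ norm with $1<p<\infty$. The set $Z$ consists of $N$ independent points with a continuous, everywhere positive density $\rho$.

**(A2)** The models are independent of $Z$ and have the form $M(y)=\mathbf 1[g_\theta(y)>b]$. The pair $(\theta,b)$ has a bounded density $f$ with respect to $\nu(d\theta)\,db$, where $\nu$ is a finite measure, and $f$ is continuous in $b$.

**(A3)** For every ball $D$ there is a constant $L$ with the following properties. Each $g_\theta$ is $L$-Lipschitz on $D$. For all $y,z\in D$, the score $g_\theta$ is differentiable at $z$ for $\nu$-almost every $\theta$, and
$$\int\Delta_\theta(y,z)\,\nu(d\theta)\le L|y-z|^2,\qquad \Delta_\theta(y,z):=\big|g_\theta(y)-g_\theta(z)-\langle\nabla g_\theta(z),y-z\rangle\big|.$$

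**(A4)** There are non-empty open sets $U_0,U_1$ such that almost every model predicts $\ell$ throughout $U_\ell$.

Assumption (A4) says that there are some clear rejections and some clear acceptances. With high probability $Z$ meets both sets, and then every model has a CE. Otherwise the output may be defined arbitrarily. Assumption (A3) asks for smoothness only on average, so it admits networks with kinks.

**Lemma 1.** *Let $\nu$ be Lebesgue measure on a compact cube. Then (A3) holds if $g_\theta(y)$ is twice continuously differentiable in $(\theta,y)$. It also holds if $g_\theta$ is a ReLU network of any fixed architecture, with $\theta$ listing its weights and hidden biases.*

*Proof.* The first claim is Taylor's theorem. For the second, let $L_0$ be a common Lipschitz constant of all the scores and pre-activations. Let $E$ be the set of $\theta$ for which some pre-activation at $z$ has absolute value at most $L_0|y-z|$. A pre-activation is the unit's own bias plus a function of the other parameters, so $\nu(E)\le C|y-z|$ by Fubini's theorem. Outside $E$, the network is affine near the segment from $z$ to $y$, and $\Delta_\theta(y,z)=0$. Taking $y=z$ gives differentiability for almost every $\theta$. On $E$ we have $\Delta_\theta(y,z)\le2L_0|y-z|$, and integrating gives the bound. ∎

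Next we describe the inputs at which MM occurs. Let $\Lambda_x$ be the image of the measure $f(\theta,g_\theta(x))\,\nu(d\theta)$ under $\theta\mapsto\nabla g_\theta(x)$. It records the gradients of the *borderline* models, whose boundary passes through $x$.

**Definition 2.** An input $x$ is *contested* if $\Lambda_x\ne0$. It is *oriented* if there is a vector $e$ with $\langle v,e\rangle>0$ for $\Lambda_x$-almost every $v$.

In the setting of Lemma 1, suppose that $f$ is continuous and $\{f>0\}$ is connected. Then every input with $0<q(x)<1$ is contested, by the intermediate value theorem applied to $g_\theta(x)-b$. An input is oriented if, for example, a higher income raises the score of every borderline model. Neither condition prevents $q(x)$ from being arbitrarily close to 0 or 1.

### 4.2. Argumentative Ensembling as a Plurality Vote

The results of this subsection do not need (A1)–(A4).

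**Definition 3.** For $\ell\in\{0,1\}$ and $k\ge1$, *bloc* $(\ell,k)$ is the set of models $M_i$ with $M_i(x)=\ell$ and $c_i=z_k$. For a bloc $B$, let $S_B$ consist of its models and their CEs.

**Lemma 2.** *If $c_i$ is valid for $M_j$ and $c_j$ is valid for $M_i$, then $c_i$ and $c_j$ are the same point.*

*Proof.* Each of the two points comes no later than the other on the list $z_1,\dots,z_N$. ∎

**Theorem 1.** *With nearest-neighbour CEs:*

1. *The s-preferred extensions, and also the c-preferred extensions, are exactly the sets $S_B$ where the bloc $B$ contains a most preferred model.*
2. *If all models are equally preferred and there is a unique largest bloc $B$, then all four semantics return $S_B$.*

*Proof.* (1) There are no attacks within $S_B$. Suppose that $M_i\succeq M_j$ lie in different blocs. By Lemma 2, they disagree at $x$ or one of their CEs is invalid for the other model. In each case there is a direct attack from pair $i$ to pair $j$. Hence a safe set lies within a single $S_B$. So does a conflict-free set closed under partners, since such a set is safe.

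If $B$ contains a most preferred model, that model's pair attacks every argument outside $S_B$. Thus $S_B$ is stable, s-admissible and c-admissible. If $B$ contains no such model, every non-empty subset of $S_B$ is attacked from the pair of a most preferred model and cannot attack back. This proves (1).

(2) The set $S_B$ is stable, hence d-preferred, and it is s- and c-preferred by (1). It remains to show that every other conflict-free set $S$ is smaller.

If $c_j$ is invalid for $M_i$, then $M_i$ attacks $M_j$ and $c_i$ attacks $c_j$. By Lemma 2, the models in $S$ therefore share a CE point, and the CEs in $S$ are all one point. If $M_i(x)\ne M_j(x)$, then $M_i$ attacks both $M_j$ and $c_j$. So if $S$ contains a model, its models come from one bloc and its CEs come from one bloc. Then $|S|\le2|B|$, with equality only for $S=S_B$. If $S$ contains no model, its CEs come from at most two distinct blocs, and $|S|<2|B|$. ∎

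From now on, all models are equally preferred unless stated otherwise. Theorem 1 already gives a failure in Condorcet's own setting of independent errors.

**Example 1.** Fix $Z$, and suppose that $z_0,\dots,z_8$ have true label 0. Suppose that each model has a CE and errs at each of these nine points independently with probability $0.2$. A model falls in each of the blocs $(0,1)$ and $(1,1)$ with probability $0.16$. Every other bloc has probability at most $\max\{0.8^2\cdot0.2,\ 0.8^9\}<0.14$. As $m\to\infty$, one of the first two blocs wins, and by symmetry each does so with probability tending to $1/2$. Naive ensembling is correct with probability tending to one.

The errors of trained models at nearby points are far from independent. We now show that the fair coin appears for such models too.

## 5. Argumentative Ensembling with Many Models

We first find the limit law of the bloc probabilities (Section 5.1), and then pass to $m$ sampled models (Section 5.2). We assume (A1)–(A4) unless stated otherwise, and put
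$$\delta=N^{-1/d},\qquad \alpha=\min\{p,2\},\qquad \gamma=\frac{(\alpha-1)(d-1)}{d-1+\alpha}.$$
Let $\kappa$ be the least integer with $(\kappa-1)\gamma>1$. For Euclidean cost, $\kappa=5$ if $d=2$, $\kappa=4$ if $d=3$, and $\kappa=3$ if $d\ge4$. In the proofs we translate $x$ to the origin.

### 5.1. Bloc Weights

**Definition 4.** The *weight* $w_k^\ell$ is the probability, given $Z$, that a random model falls in bloc $(\ell,k)$. For $k>N$ it is zero.

Let $G_k(\theta)=\max_{0\le j\le k}g_\theta(z_j)$. A model is in bloc $(0,k)$ exactly when $G_{k-1}(\theta)\le b<G_k(\theta)$. Hence
$$w_k^0=\int\!\!\int_{G_{k-1}(\theta)}^{G_k(\theta)}f(\theta,b)\,db\,\nu(d\theta).\tag{1}$$
The formula for $w_k^1$ is obtained by replacing $(g_\theta,b)$ with $(-g_\theta,-b)$, so we write the estimates for label 0 only.

The first few weights are $O_P(\delta)$. Almost all the models lie in later blocs, so we must show that none of these is comparably heavy. The idea is that a distant reference point has cheaper points just behind it on every side. Whatever the gradient of the score, one of them scores almost as highly.

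**Lemma 3.** *For every $\varepsilon>0$ there is a $K$ such that, for all large $N$,*
$$\mathbb P\Big(\sum_{\ell}\sum_{k>K}(w_k^\ell/\delta)^\kappa>\varepsilon\Big)\le\varepsilon.$$

*Proof.* Choose $R$ so that $\{\|y\|<R\}$ meets both $U_0$ and $U_1$. With high probability $Z$ meets both intersections, and then $w_k^\ell=0$ whenever $\|z_k\|>R$. Take $L$ from (A3) for a ball whose interior contains $\{\|y\|\le R\}$. Fix $\beta$ with $1/(\kappa-1)<\beta<\gamma$, and let $T\ge1$ be large. Below, $c$ and $C$ denote positive constants independent of $N$, $T$ and the point $z$.

*Step 1: boxes behind a point.* For $z$ with $\|z\|=t\delta\le R$ and $t\ge T$, define a depth and a width by
$$h=\delta t^{-\beta},\qquad r=\delta t^{\gamma/(d-1)}.$$
Then $h\le r\le\|z\|$, and $r/\|z\|\to0$ as $t\to\infty$. The definition of $\gamma$ gives
$$hr^{d-1}=\frac{t^{\gamma-\beta}}N,\qquad r^\alpha\|z\|^{1-\alpha}=\delta t^{-\gamma},\qquad r^2\le r^\alpha\|z\|^{2-\alpha}\le Rh.\tag{2}$$

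Let $n(z)$ be the gradient of the norm at $z$. Since $\langle n(z),z\rangle=\|z\|$, we have $|n(z)|\ge c$. The gradient of the $L_p$ norm is Hölder continuous with exponent $\alpha-1$ on compact sets avoiding the origin. By homogeneity,
$$\|z+u\|\le\|z\|+\langle n(z),u\rangle+C|u|^\alpha\|z\|^{1-\alpha}\quad\text{whenever }\|u\|\le\|z\|/2.\tag{3}$$

Choose, measurably in $z$, an orthonormal basis $e_1,\dots,e_d$ with $e_d=n(z)/|n(z)|$. For each $\sigma\in\{-1,1\}^{d-1}$, let
$$Q_\sigma(z)=\Big\{z+\sum_{i<d}\sigma_iu_ie_i-u_de_d\ :\ 0\le u_i\le r\ \ (i<d),\ \ h\le u_d\le2h\Big\}.$$
Every $y\in Q_\sigma(z)$ satisfies $|y-z|\le Cr$. For large $T$, (2) and (3) give
$$\|y\|\le\|z\|-c\delta t^{-\beta}+C\delta t^{-\gamma}<\|z\|.$$
Thus all points of these boxes are cheaper than $z$.

*Step 2: the boxes are occupied.* On $\{\|y\|\le R\}$, the density $\rho$ is bounded above and away from zero. By (2), each box has probability at least $ct^{\gamma-\beta}/N$. Call $z\in Z$ *exposed* if $T\delta\le\|z\|\le R$ and one of its $2^{d-1}$ boxes contains no reference point. Conditioning on one reference point at a time, the expected number of exposed points is at most
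$$CN\int_{T\delta\le\|z\|\le R}\exp\big(-c(\|z\|/\delta)^{\gamma-\beta}\big)\,dz\ \le\ C\int_T^\infty t^{d-1}\exp(-ct^{\gamma-\beta})\,dt.$$
This is below $\varepsilon/3$ for large $T$. Assume from now on that no point is exposed.

*Step 3: each distant bloc is light.* Let $z=z_k$ have $\|z\|=t\delta\le R$ with $t\ge T$. Pick a reference point $y_\sigma$ in each box. These points precede $z_k$ on the list and do not depend on $\theta$.

Given $\theta$, put $v=\nabla g_\theta(z)$ and choose $\sigma$ so that $\sigma_i\langle v,e_i\rangle\ge0$ for all $i<d$. Then $\langle v,y_\sigma-z\rangle\ge-2Lh$, and so
$$G_k(\theta)-G_{k-1}(\theta)\le\big(g_\theta(z)-g_\theta(y_\sigma)\big)_+\le2Lh+\sum_{\sigma'}\Delta_\theta(y_{\sigma'},z).$$
Integrating over $\theta$ and using (1), (A3) and (2), we obtain
$$w_k^\ell\le C(h+r^2)\le C\delta t^{-\beta}.\tag{4}$$

*Step 4: summation.* The integrals in (1) telescope. By the Lipschitz bound, the blocs with $\|z_k\|\le2t\delta$ have total weight at most $Ct\delta$. Together with (4), this gives, for $t\ge T$,
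$$\sum_\ell\ \sum_{k:\ t\delta\le\|z_k\|<2t\delta}(w_k^\ell/\delta)^\kappa\le Ct^{1-(\kappa-1)\beta}.$$
The exponent is negative. Summing over $t=T,2T,4T,\dots$ bounds the contribution of all $k$ with $\|z_k\|\ge T\delta$ by $CT^{1-(\kappa-1)\beta}$, which is below $\varepsilon$ for large $T$.

Finally, the expected number of reference points with $\|z\|<T\delta$ is at most $CT^d$ for large $N$. By Markov's inequality, we can choose $K$ so that this number exceeds $K$ with probability at most $\varepsilon/3$. ∎

We now describe the limit. Let $y_1,y_2,\dots$ be the points of a Poisson process on $\mathbb R^d$ with constant intensity $\rho(x)$, listed by increasing norm, and let $y_0=0$. Define
$$a_k^0=\int\Big(\min_{0\le j<k}\langle v,y_k-y_j\rangle\Big)_+\Lambda_x(dv),\qquad a_k^1=\int\Big(\min_{0\le j<k}\langle v,y_j-y_k\rangle\Big)_+\Lambda_x(dv).\tag{5}$$
Let $\mathcal S$ be the separable Banach space of real families $(u_k^\ell)$ with finite norm $(\sum_{\ell,k}|u_k^\ell|^\kappa)^{1/\kappa}$.

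**Lemma 4.** *Almost surely $a\in\mathcal S$, and $w/\delta\Rightarrow a$ in $\mathcal S$. For two distinct inputs, the convergence holds jointly and the limits are independent.*

*Proof.* Fix $K$. On the region $\|y_1\|<\dots<\|y_K\|$, the density of $(z_1,\dots,z_K)/\delta$ is
$$\frac{N(N-1)\cdots(N-K+1)}{N^K}\ \Big(\prod_{j=1}^K\rho(\delta y_j)\Big)\Big(1-\int_{\|z\|\le\delta\|y_K\|}\rho\Big)^{N-K}.$$
This tends to $\rho(0)^K\exp\big(-\rho(0)\operatorname{vol}\{\|y\|\le\|y_K\|\}\big)$, the density of the first $K$ Poisson points. Scheffé's lemma gives convergence in distribution. For two distinct inputs, the two balls are eventually disjoint, and the same computation gives the product density.

By Skorokhod's theorem, we may assume that $z_j/\delta\to y_j$ for $j\le K$. For almost every $\theta$ and every $k\le K$, differentiability at the origin gives
$$\frac{G_k(\theta)-g_\theta(0)}\delta\to\max_{0\le j\le k}\langle\nabla g_\theta(0),y_j\rangle.$$
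The quotients are bounded uniformly in $\theta$ by the Lipschitz bound, and $f$ is bounded and continuous in $b$. Dominated convergence in (1) now yields $w_k^\ell/\delta\to a_k^\ell$ for $k\le K$.

By the portmanteau theorem, the bound of Lemma 3 holds for $a$ with the sum restricted to $K<k\le K'$. Letting $K'\to\infty$ removes this restriction. Thus $a\in\mathcal S$ almost surely. Moreover, truncation to $k\le K$ changes both $a$ and $w/\delta$ by an amount that is small in probability, uniformly for large $N$. Convergence of all truncations therefore implies convergence in $\mathcal S$ [22, Theorem 3.2]. The same argument applies to two inputs jointly. ∎

The population enters (5) only through its borderline models. In particular, the vote share $q(x)$ has disappeared.

**Lemma 5.** *Let $x$ be contested and oriented.*

1. *The families $(a^0,a^1)$ and $(a^1,a^0)$ have the same law.*
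2. *Almost surely, the positive coordinates of $a$ are pairwise distinct.*
3. *The variable $A=\max_ka_k^0$ is almost surely positive and finite. Its law has no atoms and has unbounded support.*

*Proof.* (1) The reflection $y\mapsto-y$ preserves the law of the Poisson process and the order of its points. It exchanges the two expressions in (5).

(2) Fix $y_1,\dots,y_{k-1}$ and move $y_k$ along a line in the direction $e$ of Definition 2. Since $\langle v,e\rangle>0$ almost everywhere, $a_k^0$ is non-decreasing along the line, and strictly increasing where it is positive. Likewise, $a_k^1$ is non-increasing, and strictly decreasing where it is positive. Coordinates with index $j<k$ do not change.

So each of the conditions $a_k^0=a_k^1>0$ and $a_k^\ell=a_j^{\ell'}>0$ holds at no more than one point of the line. As $(y_1,\dots,y_k)$ has a density, these countably many events have probability zero by Fubini's theorem.

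(3) The maximum exists and is finite because $a\in\mathcal S$. By telescoping,
$$\sum_ka_k^0=\int\sup_{k\ge0}\langle v,y_k\rangle\,\Lambda_x(dv).$$
This is almost surely positive, since $\Lambda_x$ is a non-zero measure with no mass at the origin. Hence $A>0$. The argument for (2) shows that no $a_k^0$ has an atom in $(0,\infty)$, so $A$ has no atoms. Finally, $a_1^0$ is a continuous, positively homogeneous function of $y_1$ that is positive at $e$. Since $y_1$ has an everywhere positive density, the support of $A$ is unbounded. ∎

### 5.2. The Fair-Coin Theorem

The next lemma passes from weights to bloc sizes. We write $i=(\ell,k)$ for the index of a bloc.

**Lemma 6.** *For each $N$, let $w$ be a deterministic non-negative family with sum at most one, and suppose that $w/\delta\to a$ in $\mathcal S$. Let $n_i$ count the occurrences of $i$ in $m=m(N)$ independent trials, each of which yields $i$ with probability $w_i$.*

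1. *If $m\delta\to\infty$, then $\sup_i|n_i/(m\delta)-a_i|\to0$ in probability.*
2. *If $m\delta\to\lambda<\infty$, then $(n_i\mathbf 1[n_i\ge\kappa])_i$ converges in total variation to $(\xi_i\mathbf 1[\xi_i\ge\kappa])_i$, where the $\xi_i$ are independent Poisson variables with means $\lambda a_i$. The limit has finitely many non-zero entries almost surely.*

*Proof.* For $n\ge t\ge\kappa$ we have $n(n-1)\cdots(n-\kappa+1)\ge(t/\kappa)^\kappa$. The $\kappa$-th factorial moment of $n_i$ is at most $(mw_i)^\kappa$. So for every finite index set $F$ and every $t\ge\kappa$,
$$\mathbb P(n_i\ge t\text{ for some }i\notin F)\le\Big(\frac{\kappa m\delta}t\Big)^\kappa\sum_{i\notin F}(w_i/\delta)^\kappa.\tag{6}$$
The last sum tends to $\sum_{i\notin F}a_i^\kappa$, which is arbitrarily small for suitable $F$.

For (1), take $t=\varepsilon m\delta$ in (6), and enlarge $F$ so that $a_i<\varepsilon$ outside $F$. For $i\in F$, the variable $n_i/(m\delta)$ has mean tending to $a_i$ and variance $O(1/(m\delta))$, so Chebyshev's inequality applies.

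For (2), take $t=\kappa$ in (6). Also $\mathbb P(\xi_i\ge\kappa)\le(\lambda a_i)^\kappa$, which is summable. Thus both families vanish outside $F$ except with arbitrarily small probability. On $F$, the claim is the Poisson limit of the multinomial distribution. ∎

Let $W$ be the number of models returned by s-preferred argumentative ensembling, and let $\hat\ell$ be its prediction.

**Theorem 2.** *Assume (A1)–(A4), and let $x$ be contested and oriented. Let $m=m(N)$ be any sequence.*

1. *Suppose that $m/N^{1/d}\to\infty$. With high probability the largest bloc is unique, so the output depends neither on the semantics nor on the tie-breaking rule. Moreover,*
$$\mathbb P(\hat\ell=1)\to\frac12,\qquad \frac{W}{mN^{-1/d}}\Rightarrow\max_{\ell,k}a_k^\ell\in(0,\infty).$$
*The returned CE lies at distance $O_P(N^{-1/d})$ from $x$ and is valid for a fraction $O_P(N^{-1/d})$ of the $m$ models.*
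2. *If $m/N^{1/d}\to0$, then $W<\kappa$ with high probability.*
3. *For every sequence $m$,*
$$\mathbb P(W\ge\kappa,\ \hat\ell=1)-\mathbb P(W\ge\kappa,\ \hat\ell=0)\to0.$$

*Proof.* By Theorem 1, $W$ is the largest bloc size and $\hat\ell$ is the label of a uniformly chosen largest bloc. Given $Z$, the bloc sizes are the counts of Lemma 6, so their law depends only on the law of $w$. By Lemma 4 and Skorokhod's theorem, we may assume that $w/\delta\to a$ almost surely. We apply Lemma 6 conditionally on the weights, and then average using bounded convergence.

(1) By Lemma 5, $a$ almost surely has a unique largest coordinate $(\ell^*,k^*)$. Since the coordinates tend to zero, it exceeds all the others by a positive gap. By Lemma 6(1), bloc $(\ell^*,k^*)$ is the unique largest bloc with high probability, and $W/(m\delta)\to a_{k^*}^{\ell^*}$ in probability. Theorem 1(2) shows that all four semantics return this bloc. By Lemma 5(1), $\ell^*$ is uniform on $\{0,1\}$.

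It also follows that the rank $k$ of the returned CE is bounded in probability. It therefore suffices to prove the last two claims for $z_k$ with $k$ fixed. The proof of Lemma 4 gives $\|z_k\|=O_P(\delta)$. Every model for which $z_k$ is valid lies in a bloc $(\ell,j)$ with $j\le k$. By Lemma 6(1), these blocs contain $O_P(m\delta)$ models in total.

(2) This is Lemma 6(2) with $\lambda=0$.

(3) It suffices to consider subsequences along which $m\delta\to\lambda\in[0,\infty]$. If $\lambda=\infty$, the claim follows from (1). Otherwise, by Lemma 6(2), $\mathbb P(W\ge\kappa,\hat\ell=\ell)$ converges to the probability that $\max_i\xi_i\ge\kappa$ and a uniformly chosen maximiser has label $\ell$. By Lemma 5(1), exchanging the labels preserves the law of $\xi$. So the limit is the same for both labels. ∎

For Euclidean cost and $d\ge4$, Theorem 2(3) says that outputs with three or more models are asymptotically as likely to accept as to reject, however $m$ is chosen.

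Part (1) allows $m$ to grow arbitrarily fast, so it also gives
$$\lim_{N\to\infty}\ \limsup_{m\to\infty}\ \big|\mathbb P(\hat\ell=1)-\tfrac12\big|=0.$$
Hence the jury property fails for every sufficiently large fixed $N$.

### 5.3. Discussion on Accuracy, Preferences and Other Methods

The coins at different inputs are asymptotically independent. The loss of accuracy therefore occurs in a typical single deployment, as well as on average over reference sets.

**Corollary 1.** *Let $(X,Y)$ be a labelled test point, independent of $Z$ and the models. Suppose that $X$ has no atoms and is almost surely contested and oriented. If $m/N^{1/d}\to\infty$, then the test accuracy of argumentative ensembling, given $Z$ and the models, tends to $1/2$ in probability.*

*Proof.* The proof of Theorem 2(1) shows that, with high probability, the prediction at a fixed input is the label of the bloc of largest weight. By Lemmas 4 and 5, these labels at two distinct inputs converge jointly to independent fair bits. Thus one fixed test point is classified correctly with probability tending to $1/2$, and two distinct ones are both classified correctly with probability tending to $1/4$. Integrating over one and two independent test points, the first two moments of the accuracy tend to $1/2$ and $1/4$. Its variance therefore tends to zero. ∎

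Even when every model is accurate, all test inputs can be contested, because different models err in different places.

**Corollary 2.** *For every $\varepsilon\in(0,1/2)$ there are a classification task in $\mathbb R^2$ and a population satisfying (A2)–(A4) with the following properties. Every model has accuracy at least $1-\varepsilon$, and naive ensembling has accuracy at least $1-2\varepsilon$. Under (A1), the accuracy of argumentative ensembling tends to $1/2$ in probability whenever $m/\sqrt N\to\infty$.*

*Proof.* Write $y=(y^{(1)},y^{(2)})$. Let $X$ be uniform on $[-1,1]^2$ and let $Y=\mathbf 1[X^{(1)}>0]$. Take a smooth $\phi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\phi(0)=1$. Put
$$g_\theta(y)=y^{(1)}+\theta_1\,\phi\big(2(y^{(2)}-\theta_2)/\varepsilon\big).$$
Let $(\theta,b)$ have a continuous density that is positive exactly on $(-2,2)^2\times(-\varepsilon/2,\varepsilon/2)$. Then (A2) holds, (A3) follows from Lemma 1, and (A4) holds with the half-planes $y^{(1)}<-3$ and $y^{(1)}>3$.

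A model can err only if $|X^{(2)}-\theta_2|<\varepsilon/2$ or $|X^{(1)}|\le\varepsilon/2$. This has probability at most $\varepsilon$. When the majority errs, at least half of the models do, so its error is at most $2\varepsilon$.

Every $x\in[-1,1]^2$ is contested, since $\theta=(-x^{(1)},x^{(2)})$ and $b=0$ give a borderline model at which the density is positive. Every input is oriented, with $e=(1,0)$. Corollary 1 now applies. ∎

Coarse preferences do not remove the effect. Suppose that, given $Z$ and the models, each model independently receives the top rank with probability at least a fixed positive constant. In the regime of Theorem 2(1), the size of the largest bloc tends to infinity, so it contains a most preferred model with high probability. By Theorem 1(1), the s- and c-preferred outputs are unchanged. At the other extreme, a unique most preferred model dictates the prediction, as shown in [1, Proposition 1].

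The bounds on ensemble size extend beyond argumentation.

**Proposition 1.** *With nearest-neighbour CEs, any ensembling method satisfying model agreement, counterfactual validity and counterfactual coherence returns at most $W$ models.*

*Proof.* By coherence and validity, any two returned models accept each other's CEs. By agreement and Lemma 2, they lie in the same bloc. ∎

For example, running argumentative ensembling on the majority's models alone restores the jury property by construction. However, it still keeps fewer than $\kappa$ models in the regime of Theorem 2(2), and a vanishing fraction of them in the regime of Theorem 2(1).

### 5.4. Additional Discussion on the Choice of Counterfactuals

We first consider CEs that must be correctly classified, as in [15]. Give each reference point $z$ an independent true label, equal to 1 with probability $\eta(z)$, where $\eta$ is continuous and $0<\eta<1$. A model with $M(x)=\ell$ now offers the nearest reference point whose true label and predicted label are both $1-\ell$.

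**Theorem 3.** *Assume (A1)–(A4), let $x$ be contested and oriented, and let $m/N^{1/d}\to\infty$. With correctly classified neighbours, s-preferred argumentative ensembling satisfies*
$$\mathbb P(\hat\ell=1)\to\mathbb P\left(\frac{A'}A>\Big(\frac{1-\eta(x)}{\eta(x)}\Big)^{1/d}\right)\in(0,1),$$
*where $A$ and $A'$ are independent copies of the variable in Lemma 5(3).*

*Proof.* Models with the same prediction search the same list, so Lemma 2 holds for them. This is all that the proof of Theorem 1(1) needs, so the method again returns a largest bloc.

Let $\bar\eta=\int\eta\rho$. Condition on the numbers $N_0,N_1$ of reference points with each true label, and note that $N_1/N\to\bar\eta$ almost surely. The two lists are then independent samples with densities $(1-\eta)\rho/(1-\bar\eta)$ and $\eta\rho/\bar\eta$.

Apply Lemma 4 to each list. Multiplying the intensity of the Poisson process by $s$ multiplies (5), in law, by $s^{-1/d}$. Models predicting 0 search the list of true label 1, and conversely. Hence
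$$\big(w^0/\delta,\ w^1/\delta\big)\Rightarrow\big(\eta(x)^{-1/d}a^0,\ (1-\eta(x))^{-1/d}\tilde a^1\big),$$
where $\tilde a$ is an independent copy of $a$.

By Lemma 5, the two maxima are distributed as $\eta(x)^{-1/d}A$ and $(1-\eta(x))^{-1/d}A'$, and they are almost surely different. Lemma 6(1) gives the stated limit. It lies strictly between 0 and 1 because $A$ and $A'$ are independent, positive and finite, with unbounded support. ∎

The coin is now biased by the labels of the nearby data, but the vote share still plays no part.

Our last result shows that the smoothness of the norm and the condition $d\ge2$ cannot be dropped from Theorem 2. Dropping them does not restore the jury property.

**Proposition 2.** *Let $d\ge1$ and let the cost be the $L_1$ norm. For every $\varepsilon\in(0,1/2)$ there are a continuous positive density $\rho$ and a population of linear models satisfying (A2)–(A4) such that $x=0$ is contested and oriented, $q(0)\ge1-\varepsilon$, and $\mathbb P(\hat\ell=0)\to1$ whenever $m\ge N^{2/d}$.*

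*Proof.* Let $\rho$ be constant on $[-3,3]^d$. Let $M(y)=\mathbf 1[y^{(1)}>b]$, where $b$ has a continuous density $f$ supported on $[-1,1]$, to be chosen below. With high probability all CEs have norm at most 2. Each bloc corresponds to an interval of thresholds, which are negative for label 1 and non-negative for label 0. All balls below are $L_1$ balls. Choose $\tau$ so that a ball of radius $6\tau$ in the cube has probability $\mu=(\log N)/(2dN)$.

We first bound all the intervals. A union bound over a grid gives a constant $C_1$, independent of $f$, such that with high probability every ball of radius $C_1\tau$ whose centre has norm at most 2 meets $Z$. Then each $z_k$ of norm at most 2 is within $3C_1\tau$ of some $z_j$ with $0\le j<k$. To see this, use $z_0$ if $\|z_k\|\le2C_1\tau$, and otherwise use the ball centred at distance $2C_1\tau$ from $z_k$ towards the origin. So every bloc of positive weight has an interval of length at most $3C_1\tau$.

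Next we find a long interval inside any fixed open interval $J\subset(0,1)$. Take $n=\Theta(1/\tau)$ disjoint balls of radius $6\tau$, centred at points $(s,0,\dots,0)$ with $[s-6\tau,s+6\tau]\subset J$. Call a ball *good* if it contains exactly one reference point and that point is within $\tau$ of its centre. For large $N$, a ball is good with probability
$$\pi=N6^{-d}\mu(1-\mu)^{N-1}\ge N^{-1/(2d)}.$$
Two given balls are both good with probability $N(N-1)(6^{-d}\mu)^2(1-2\mu)^{N-2}\le(1+o(1))\pi^2$. Since $n\pi\to\infty$, Chebyshev's inequality gives a good ball with high probability.

Its point $z^*$ is the CE of every model with $b\in[s-2\tau,s-\tau)$. Indeed, $z^*$ is valid for these models. Any valid $z$ with $\|z\|\le\|z^*\|\le s+\tau$ is at distance
$$|z^{(1)}-s|+\big(\|z\|-z^{(1)}\big)\le2\tau+3\tau$$
from the centre, so it lies in the ball.

Now choose $f$ with $f\le2$ on $[-1,0]$, $f(0)>0$, $\int_{-1}^0f\ge1-\varepsilon$, and $f\ge7C_1$ on a sufficiently short $J$. With high probability, every bloc of label 1 has weight at most $6C_1\tau$, while some bloc of label 0 has weight at least $7C_1\tau$. Given $Z$, we have $\mathbb E\sum_i(n_i/m-w_i)^2\le1/m=o(\tau^2)$. Hence, with high probability, every largest bloc has label 0. ∎

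## 6. Conclusions and Future Work

We asked whether argumentative ensembling inherits the jury theorem of majority voting, and showed that with nearest-neighbour CEs it does not. Minimal CEs are mutually valid only when they coincide, and they coincide most often among the models that are least sure of their prediction. Well above $N^{1/d}$ models, the method selects those models and its decision at a contested, oriented input is a fair coin. Well below this threshold, it keeps only a bounded number of models.

The analysis has limitations. Theorem 2 is asymptotic and gives no rate. In high dimension, $N^{-1/d}$ is not small for datasets of ordinary size, so the theorem does not predict 50% accuracy in the experiments of [1]. It assumes continuous features and a reference set independent of the models, and (A3) does not cover tree models. We do not claim that the constant $\kappa$ is optimal.

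Finite-sample bounds would show when the effect becomes large in practice. It would also be useful to study CEs that overshoot the decision boundary by a margin. Lemma 2 does not apply to them, and we do not know how large a margin is needed to recover the jury property.
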